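# Message Complexity of the Unconstrained Event-Triggered Subgradient Method: Θ(1/ε) on Fixed Undirected Graphs and Θ(1/ε²) Under Adversarial Switching

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Event triggering is meant to save communication, but convergence theorems for event-triggered subgradient methods do not say how many messages are needed. This paper determines the order of that number in the accuracy ε for the edge-based recursion of Li and Mu. The problem is unconstrained, the costs are convex and Lipschitz, and the number of agents is fixed. First, on every fixed connected undirected graph with given weights, a precomputed schedule of triggers and step-size pauses reaches accuracy ε with O(1/ε) messages and O(ε⁻² log(1/ε)) subgradient evaluations per agent. The update law is unchanged: stale values stored on the links act as Lagrange multipliers. No dimension-independent bound has a smaller order. Second, if an adversary may switch between two spanning trees, every triggering mechanism needs Ω(1/ε²) messages, which is the order obtained by transmitting at every step. This holds in the plane, with adaptively chosen balanced weights and bounded step-sizes, for any output that averages the iterates with coefficients common to all agents. Finally, an example illustrates the schedule.

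**INDEX TERMS** Multiagent system, distributed optimization, event-triggered, general step-size, communication complexity, switching topology.

## I. INTRODUCTION

In the distributed subgradient method [2], each agent moves toward its neighbors and along a negative subgradient of its own cost. Accuracy ε takes O(1/ε²) steps, and each step uses every available link. Event-triggered versions keep the update law and replace current states by the most recently transmitted ones. The basic question is how much communication this replacement can save.

### A. EVENT-TRIGGERED MECHANISM

Edge-based triggering was studied in [3], and time-varying digraphs in [4]. Li and Mu [1] combined these features with step-sizes that are not square summable. They observed in simulations that the step-size affects the number of triggers, and proposed dynamic triggering as the next problem. Later analyses, such as [5], [6], bound the error in terms of the thresholds. For nonsmooth convex costs, the message bound that follows from such an analysis is the number of steps.

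### B. COMMUNICATION COMPLEXITY

Other update laws do better. Primal-dual methods need O(1/ε) communication rounds on fixed graphs [8], [9] and on time-varying graphs [10]. This order is optimal for black-box methods [7], [8], [10]. These methods maintain dual variables, which the recursion of [1] does not have.

### C. GENERAL STEP-SIZE

Altschuler and Parrilo [13] showed that a nonmonotone step-size schedule accelerates gradient descent without changing its update law. We ask the corresponding question about trigger times. Our schedule makes the recursion imitate a control-variate iteration of the type used in SCAFFOLD [11] and ProxSkip [12]. We also use the last-iterate argument of [14] and a perturbation of finite-time averaging [15]. The new part of the upper bound is that link values and trigger times suffice to carry out this iteration.

The contributions are as follows.

1) On a fixed connected undirected graph with $N$ agents, the unconstrained recursion reaches error $7GR/(2K)$ with at most $12N^2K$ messages (Theorem 1). Here $G$ is the Lipschitz constant and $R$ bounds the initial distance to a minimizer. The weights are given, and the gain can be a small constant. Periodic digraphs whose period sums are symmetric on a spanning tree are also covered.

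2) Under adversarial switching, no static or dynamic triggering mechanism improves the order $1/\varepsilon^2$ (Theorem 2). This holds for balanced weights, step-sizes at most $R/G$, and outputs with common averaging coefficients. The same bound applies on a fixed tree to methods that discard stale values.

The schedule in 1) is computed in advance from the network, and it sets the step-size to zero while agents communicate. It therefore lies outside the step-size and threshold assumptions of [1].

Section II formulates the problem, Section III proves the results, Section IV gives an example, and Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $t_+=\max\{t,0\}$. For stacked vectors $x=(x_1,\dots,x_N)$, put $\langle x,y\rangle=\frac1N\sum_i x_i^Ty_i$ and $\|x\|^2=\langle x,x\rangle$. The vector $Jx$ has every block equal to the mean of the $x_i$, and $x^\perp=x-Jx$. Matrices of order $N$ act blockwise.

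## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. ALGEBRAIC GRAPH THEORY

At step $l$, agent $i$ gives weight $a_{ij}(l)\ge0$ to agent $j$. The weights are *balanced* if $\sum_ja_{ij}(l)=\sum_ja_{ji}(l)$ for every $i$. Balanced weights supported on a tree are symmetric, as is seen by summing over one side of a link.

In a rooted tree, a link $e$ has an upper end $e^+$, nearer the root, and a lower end $e^-$. Links at the root have depth 1. The links *below* $e$ are those of the subtree rooted at $e^-$.

### B. PROBLEM FORMULATION

The $N\ge2$ agents solve
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^Nf_i(x).\tag{1}$$

*Assumption 1:* Each $f_i$ is convex and $G$-Lipschitz. All agents start at a point $x_0$, and $|x_0-x^*|\le R$ for some minimizer $x^*$.

An *output* is $\hat x_i=\sum_lc_lx_i(l)$, with convex coefficients $c_l$ common to all agents. This includes the last iterate and the ergodic average of [1]. Its error is
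$$\operatorname{Err}=\frac1N\sum_{i=1}^Nf(\hat x_i)-f(x^*).$$

### C. EVENT-TRIGGERED SUBGRADIENT ALGORITHM

We study recursion (6) of [1] without projection:
$$x_i(l+1)=x_i(l)+h\sum_{j}a_{ij}(l)\big(\tilde x_{ji}(l)-\tilde x_{ij}(l)\big)-\alpha(l)g_i(l),\qquad g_i(l)\in\partial f_i(x_i(l)).\tag{2}$$
All stored values $\tilde x_{ij}$ initially equal $x_0$. A *trigger* of $(i,j)$ at step $l$ sets $\tilde x_{ij}(l)=x_i(l)$. Otherwise $\tilde x_{ij}$ is unchanged. Each trigger counts as one message. We allow $\alpha(l)=0$, and then no subgradient is evaluated.

The upper bound uses the following condition, which holds on every fixed connected undirected graph.

*Assumption 2:* The weights are periodic in $l$. On each link $e=\{i,j\}$ of some spanning tree $\mathcal T$, the sums of $a_{ij}(l)$ and of $a_{ji}(l)$ over one period have the same value $a_e>0$.

Under Assumption 2 we trigger only links of $\mathcal T$. The other links contribute nothing to (2), because both stored values remain $x_0$. We use triggers and nonzero step-sizes only at the start of a period, so a period acts as one step with weights $a_e$. Rescaling the gain, we assume $a_e\ge1$. Let $L$ be the weighted Laplacian of $\mathcal T$, and $L^+$ its pseudoinverse.

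It is convenient first to let the gain vary between periods and to measure time by the accumulated gain. While $\alpha=0$ and no trigger occurs, link $e$ transfers state from $e^+$ to $e^-$ at the constant rate
$$a_e(\tilde x_{e^+e^-}-\tilde x_{e^-e^+}).$$
We call such an interval a *hold*. Holds and triggers preserve $Jx$. A constant gain is restored at the end of Lemma 3.

## III. MAIN RESULTS

### A. THE PROPERTIES OF HOLDS AND TRIGGERS

*Lemma 1 (Filter):* For all sufficiently large $\kappa$, a schedule with $\alpha=0$ maps $x$ to $Jx+\kappa^{-1}L^+x$, whatever the initial stored values. It has at most $2(N-1)^2$ triggers, and its duration is bounded independently of $\kappa$.

*Proof:* Triggering both ends of all tree links and holding for time $t$ applies $I-tL$. Let $\mu_1,\dots,\mu_r$ be the distinct positive eigenvalues of $L$, so $r\le N-1$. The map
$$(t_1,\dots,t_r)\mapsto\Big(\prod_j(1-t_j\mu_i)\Big)_{i\le r}$$
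vanishes at $t_j=1/\mu_j$, and its Jacobian there is diagonal and nonsingular. By the inverse function theorem, it takes the value $(1/(\kappa\mu_i))_{i\le r}$ at nearby positive times. ■

Fix a root and a number $W\ge4N+2$. For a link $e$ of depth $j$, put
$$\kappa=\frac W{4N},\qquad m_e=a_e(N-j)W-1\ge W-1 .$$
Given a stacked vector $z$, write $d_e=z_{e^+}-z_{e^-}$. The network is *loaded with* $z$ if $x=z$ and every tree link satisfies
$$\tilde x_{e^+e^-}=z_{e^-}-\kappa m_ed_e,\qquad \tilde x_{e^-e^+}=\tilde x_{e^+e^-}-\kappa d_e.\tag{3}$$
A hold then moves $x$ with velocity $\nu=-\kappa Lz$.

This state has two uses. For large $W$, nearly equal agents can carry a velocity of order one, which will serve as a multiplier. Also, refreshing the lower end of a link reverses its transfer, which will allow the multiplier to be updated with the correct sign.

*Lemma 2 (Loading):* A schedule with $\alpha=0$, independent of $z$, takes any state with $x=z$ to the state loaded with $z$. It has duration at most $5NW$ and at most $10(N-1)^2+3(N-1)$ triggers.

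*Proof:* **Step 1:** Reduce to one scalar system per link.

At time 0, trigger both ends of all tree links. For link $e$, represent the point $z_{e^-}+sd_e$ by the number $s$, and consider
$$\dot\sigma_e=a_e(p_e-q_e),\qquad \sigma_e(0)=0,\quad p_e(0)=1,\quad q_e(0)=0 .$$
A lower trigger sets $q_e\leftarrow\sigma_e$, and an upper trigger sets $p_e\leftarrow1-\sigma_e$.

Call a trigger of $e$ at vertex $i$ *clean* if, at that time, $\sigma_{e'}=0$ for every other link $e'$ at $i$. Suppose all triggers are clean. Induction over the triggers shows that the total transfer along $e$ is $\sigma_ed_e$, and that $p_e$ and $q_e$ represent its upper and lower stored values. It is therefore enough to schedule the scalar systems with clean triggers.

We will have $p_e\ne0$ throughout, and each upper trigger will be accompanied by a lower one. Dropping the index, put
$$\zeta=1-\sigma/p,\qquad \rho=1-q/p .$$
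Then $\sigma=0$ exactly when $\zeta=1$. A lower trigger sets $\rho\leftarrow\zeta$. If the last one occurred at time $u$, then
$$\zeta(t)=\rho\,\big(1-a(t-u)\big).\tag{4}$$

**Step 2:** Construct two commands.

Commands are issued at multiples of $W$. All triggers of a command issued at time $t$ will lie in $[t-2N,t]$. Call a link *ready* if $\rho\ge1$. Initially all links are ready. By (4), a ready link last triggered no later than $t-W$ satisfies
$$\zeta\le1-(W-2N)\le-W/2\quad\text{on }[t-2N,t]\tag{5}$$
until it is triggered again. The commands are:

- *Fire $e$.* Make one lower trigger at time $t$.
- *Set $\rho_e$ to $\rho^*$*, where $e$ is ready and $|\rho^*|\le W/2$. Make lower triggers at $t-\delta$ and $t$. The resulting value of $\rho$ is $\zeta(t-\delta)(1-a\delta)$. By (5), this is at most $-W/2$ for $\delta=0$ and at least $W/2$ for $\delta=2/a$. Some $\delta\in[0,2/a]$ therefore gives $\rho^*$.

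In either case, choose times $s<s'$ in $[t-2,t]$ that include the trigger times of $e$. To make these triggers clean, each link directly below $e$ must have $\zeta=1$ at both $s$ and $s'$. Suppose such a link is ready, and let $a$ now denote its weight.

A lower trigger at time $u$ gives $\zeta(s)=\zeta(u)(1-a(s-u))$. This is $0$ for $u=s-1/a$, and at least $1$ for $u=s-2/a$ by (5). Choose $u$ so that $\zeta(s)=1$. After this trigger $\rho<0$, so $\zeta$ is increasing.

A second trigger at $u'\in[s,s']$ gives the value $\zeta(u')(1-a(s'-u'))$ at time $s'$. This is less than $1$ for $u'=s$ and greater than $1$ for $u'=s'$. Choose $u'\in(s,s')$ so that it equals $1$. The new value of $\rho$ is $\zeta(u')>1$, so the link is ready again.

The two new times satisfy $s-2\le u<u'<s'$. Repeat the construction at the next level, with $(u,u')$ in place of $(s,s')$. There are at most $N-2$ levels, so all times remain in $[t-2N,t]$.

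Thus a command can be made clean whenever all links below $e$ are ready. It uses at most two triggers per link, triggers only $e$ and links below it, and leaves the links below $e$ ready. Commands to links of equal depth can be issued simultaneously.

**Step 3:** Record the upper values.

Treat the links one at a time, starting each treatment with all links ready. For the current link $e$, let $e_0$ be the link directly above $e^+$. If $e^+$ is the root, omit the commands to $e_0$. Use four consecutive command times.

1. At time $t$, set $\rho_{e_0}=-1/(2a_{e_0}W-1)$.
2. At time $t+W$, set $\rho_e=\kappa m_e/(a_eW-1)$, which is at most $2\kappa N=W/2$. For every other link $e'$ with upper end $e^+$, set $\rho_{e'}=-1/(a_{e'}W-1)$.
3. At time $t+2W$, make an upper trigger on $e$, and fire all links with upper end $e^+$.
4. At time $t+3W$, fire $e_0$.

By (4), at time $t+2W$ every link at $e^+$ other than $e$ has $\zeta=1$. The upper trigger is therefore clean. Just before it, $p_e=1$ and $1-\sigma_e=\zeta_e=-\kappa m_e$, so it records
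$$p_e=-\kappa m_e .$$
With this value, $\zeta_e=2+1/(\kappa m_e)>1$. Firing thus makes $e$ and the other links with upper end $e^+$ ready. At time $t+3W$ we have $\zeta_{e_0}>1$, so $e_0$ becomes ready as well.

**Step 4:** Bring all transfers to zero simultaneously.

Let $t_0=4(N-1)W$. For $j=1,\dots,N-1$, at time $t_0+jW$, set $\rho_e=-1/m_e$ on every link of depth $j$. Later commands do not trigger these links.

By (4), all links have $\zeta_e=1$ at time $t_0+NW$, so $x=z$. Moreover $p_e-q_e=p_e\rho_e=\kappa$, which gives (3). The number of triggers is at most
$$2(N-1)+(N-1)\big(8(N-1)+1\big)+2(N-1)^2 .\qquad■$$

*Lemma 3 (Exchange):* There is a constant $C\ge4N+2$, depending only on the weighted tree, with the following property for all $W\ge C$. Suppose the network is loaded with $z$, has velocity $\nu$, and then moves to $x=w$ without triggers. A fixed schedule with $\alpha=0$, duration at most $CW$ and at most $12N^2$ triggers leads to a loaded state $z^+$, with velocity $\nu^+$, such that
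$$Jz^+=Jw,\qquad \|(z^+)^\perp\|\le\frac CW\|\nu^+\|,\qquad \|\nu^+-\nu+w^\perp\|\le\frac CW\big(\|\nu\|+\|w-z\|\big).\tag{6}$$
If all holds in successive exchanges are rounded to a sufficiently fine grid, (6) remains true with $2C$ in place of $C$.

*Proof:* Constants in this proof depend only on the weighted tree.

**Step 1:** Reverse the velocity. Hold for a total time $\omega=1/(W-1)$, and trigger the lower end of each link $e$ at time
$$t_e=\frac{m_e\omega-1}{m_e+1}\in[0,\omega).$$
By (3), the transfer along $e$ during this interval is
$$a_e\Big[t_e\kappa d_e+(\omega-t_e)\big(z_{e^-}-\kappa m_ed_e-x_{e^-}(t_e)\big)\Big]=-a_e\kappa d_e+a_e(\omega-t_e)\big(z_{e^-}-x_{e^-}(t_e)\big).$$
Let $S=\max_{0\le t\le\omega}\|x(t)-z\|$. The resulting state is
$$y=w-\nu+\xi,\qquad J\xi=0,\qquad \|\xi\|=O(\omega S).$$
Since $\kappa z^\perp=-L^+\nu$, we have $\kappa|d_e|=O(\|\nu\|)$. Also $\omega m_e=O(1)$. The transfer rates therefore give
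$$S\le\|w-z\|+O(\|\nu\|)+O(\omega S).$$
For large $W$, it follows that $\|\xi\|=O\big((\|\nu\|+\|w-z\|)/W\big)$.

**Step 2:** Filter and load. Apply Lemma 1 to obtain $z^+=Jy+\kappa^{-1}L^+y$, and then apply Lemma 2. The new velocity is
$$\nu^+=-\kappa Lz^+=-y^\perp=\nu-w^\perp-\xi,$$
and $(z^+)^\perp=-\kappa^{-1}L^+\nu^+$. This proves (6). The trigger count is at most $12(N-1)^2+4(N-1)\le12N^2$.

**Step 3:** Round the holds. The filter overwrites every stored value on the tree. Hence $z^+$, $\nu^+$ and the new stored values are linear functions of $y$. The next vector $y$ is a linear function of these quantities and of the next displacement.

These maps are unaffected by a common translation of all states and stored values. They conserve the mean and depend continuously on the hold lengths. Before rounding, $\|\nu^+\|=\|y^\perp\|$. For fixed $W$, a sufficiently small change of the hold lengths therefore preserves (6) with constant $2C$. ■

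Put $F(x)=\frac1N\sum_if_i(x_i)$. The next lemma uses the suffix-averaging argument of [14].

*Lemma 4 (Silent steps):* Let $G=1$, $\|\nu\|\le3$ and $\Phi(x)=F(x)-\langle\nu,x\rangle$. Let $y^{t+1}=y^t+(\nu-g^t)/T$ for $0\le t<T$, where $g_i^t\in\partial f_i(y_i^t)$. Then, for every $u$,
$$\Phi(y^T)-\Phi(u)\le\tfrac12\big(\|y^0-u\|^2-\|y^T-u\|^2\big)+\frac{24(1+\ln T)}T.\tag{7}$$

*Proof:* The function $\Phi$ is 4-Lipschitz, and each step has norm at most $4/T$. With $c=24/T$, expanding the square gives
$$\Phi(y^{t+1})-\Phi(u)\le\tfrac T2\big(\|y^t-u\|^2-\|y^{t+1}-u\|^2\big)+c.\tag{8}$$
Let $S_s$ be the mean of $\Phi(y^s),\dots,\Phi(y^T)$. Summing (8) from $t=s$ with $u=y^s$ yields $S_{s+1}\le\Phi(y^s)+c$. Hence $S_{s+1}\le S_s+c/(T-s+1)$, and so
$$\Phi(y^T)=S_T\le S_1+c\ln T.$$
Summing (8) from $t=0$ bounds $S_1-\Phi(u)$ and proves (7). ■

### B. THE MESSAGE COMPLEXITY ON FIXED AND PERIODIC GRAPHS

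Given $K\ge1$, let $T$ be the least positive integer with $48K(1+\ln T)\le T$. Thus $T=O(K\log 2K)$. Put $W=400CK$.

**Algorithm 1**

> **Initialize:** all states and stored values equal $x_0$. This is a loaded state with $\nu=0$.
> **for** $r=0,\dots,K-1$ **do**
> 1. Perform $T$ steps of (2) without triggers, each with step-size $R/(GT)$ and hold length $1/T$. Denote the resulting state by $w^r$.
> 2. Set $\alpha=0$ and perform the exchange of Lemma 3.
>
> **end for**
> **Output:** $\hat x=\frac1K\sum_rw^r$.

*Theorem 1 (Optimal order):* Let Assumptions 1 and 2 hold. Algorithm 1 is a run of (2) with a sufficiently small constant gain, depending on $K$ and the network. Its trigger times do not depend on the costs or on $n$. It uses at most $12N^2K$ messages and $KT$ subgradient evaluations per agent, and
$$\operatorname{Err}\le\frac{7GR}{2K}.\tag{9}$$
If the gain may instead vary below any prescribed positive bound, the total number of steps is $O(K^2\log2K)$. The constant in this last bound depends on the network and on the bound for the gain.

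*Proof:* By scaling, assume $G=R=1$.

**Step 1:** Realize the schedule. For a constant gain, take $h=1/(mT)$ with $m$ a large integer, and round the holds as in Lemma 3. Follow each subgradient step by $m-1$ steps with $\alpha=0$. Together they equal one step of hold length $1/T$.

With a variable gain, a round has duration $O(W)=O(K)$, at most $12N^2$ triggers and $T$ subgradient steps. This gives the stated counts.

**Step 2:** Estimate one round. Let $z^r$ and $\nu^r$ be the state and velocity at the start of round $r$. Note that $J\nu^r=0$. Write $\mathbf x^*=(x^*,\dots,x^*)$, and for $J\lambda=0$ define
$$V_r(\lambda)=\|Jz^r-\mathbf x^*\|^2+\|\nu^r-\lambda\|^2,\qquad D_\lambda(x)=F(x)-f(x^*)-\langle\lambda,x\rangle .$$
Suppose $\|\nu^r\|\le3$ and $\|\lambda\|\le2$, and omit the superscript $r$. Lemma 4 gives
$$\|w-\mathbf x^*\|^2\le\|z-\mathbf x^*\|^2-2\big(F(w)-f(x^*)\big)+2\langle\nu,w\rangle+1/K .$$
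Add the identity
$$\|\nu-w^\perp-\lambda\|^2-\|w^\perp\|^2=\|\nu-\lambda\|^2-2\langle\nu-\lambda,w\rangle$$
to obtain
$$\|Jw-\mathbf x^*\|^2+\|\nu-w^\perp-\lambda\|^2\le V_r(\lambda)-2D_\lambda(w)+\|z^\perp\|^2+1/K.\tag{10}$$

Put $\delta=2C/W=1/(200K)$. We have $\|w-z\|\le4$, so (6) gives
$$\|z^\perp\|\le3\delta,\qquad \|\nu^{r+1}-(\nu-w^\perp)\|\le7\delta .$$
Also $\|\nu-w^\perp-\lambda\|\le10$. Since $9\delta^2+140\delta+49\delta^2\le1/K$, inequality (10) implies
$$V_{r+1}(\lambda)\le V_r(\lambda)-2D_\lambda(w^r)+2/K.\tag{11}$$

**Step 3:** Bound the velocities. Choose $\lambda_i^*\in\partial f_i(x^*)$ with $\sum_i\lambda_i^*=0$. Then $\|\lambda^*\|\le1$, $D_{\lambda^*}\ge0$ and $V_0(\lambda^*)\le2$. By induction, (11) gives $V_r(\lambda^*)\le2+2r/K\le4$. Hence $\|\nu^r\|\le3$ in every round.

**Step 4:** Bound the error. Sum (11) and use convexity:
$$2K D_\lambda(\hat x)\le V_0(\lambda)+2\le7\qquad(J\lambda=0,\ \|\lambda\|\le2).$$
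Maximizing over $\lambda$ yields $F(\hat x)-f(x^*)+2\|\hat x^\perp\|\le7/(2K)$. By the Lipschitz property,
$$\frac1N\sum_if(\hat x_i)\le F(J\hat x)+\|\hat x^\perp\|\le F(\hat x)+2\|\hat x^\perp\|.$$
This proves (9). ■

The order $1/\varepsilon$ cannot be improved. The following is the chain argument of [7], [8], stated for individual triggers.

*Proposition 1:* Let $2\le n<GR/(\sqrt2N\varepsilon)$. There are costs on $\mathbb R^n$ satisfying Assumption 1, and subgradient selections, for which every run of (2) with $\operatorname{Err}\le\varepsilon$ has at least $n-1$ triggers.

*Proof:* Scale to $G=\sqrt2$ and $R=1$, and take $x_0=0$. Write $x=(s_1,\dots,s_n)$ and put
$$f_1=\big|(n^{-1/2}-s_1,\ s_2-s_3,\ s_4-s_5,\dots)\big|,\qquad f_2=\big|(s_1-s_2,\ s_3-s_4,\dots)\big|.$$
The other costs are zero. Select the zero subgradient wherever a cost vanishes. The minimum is $0$, attained at $n^{-1/2}(1,\dots,1)$.

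Coordinate $k+1$ can first become nonzero only at the agent whose cost contains $s_k-s_{k+1}$, and only after that agent has a nonzero coordinate $k$. Coordinate $k$ first appears at the other agent, so a trigger must intervene.

With fewer than $n-1$ triggers, all outputs therefore have $s_n=0$. The $n$ residuals then sum to $n^{-1/2}$, which gives $f\ge1/(Nn)>\varepsilon$. ■

*Remark 1:* Theorem 1 is a complexity result and does not provide a numerically robust protocol. It uses a common clock and exact arithmetic, and the states make large excursions during an exchange. With a constant gain there are many steps with $\alpha=0$, although each hold can be computed in closed form.

### C. THE MESSAGE COMPLEXITY UNDER SWITCHING

We now give the algorithm much more freedom. At each step the network offers a spanning tree. The algorithm may choose any triggers, any nonnegative gain, any balanced nonnegative weights on that tree, and any $\alpha(l)\in[0,R/G]$. These choices may be random, and may depend on the costs and the entire history. Given weights and static or dynamic thresholds are special cases.

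*Theorem 2 (No saving under switching):* Let $H$ be a connected graph on $N$ vertices that contains a cycle, and let $0<\varepsilon\le GR/(80N^2)$. There exist costs on $\mathbb R^2$ satisfying Assumption 1, subgradient selections, and a rule for switching between two spanning trees of $H$, with the following property. The rule depends only on the values stored on one link. Every run of the kind just described that has an output with $\operatorname{Err}\le\varepsilon$ uses $M$ messages, where
$$M+1>\frac1{38400\,N^3}\Big(\frac{GR}\varepsilon\Big)^2 .\tag{12}$$

*Proof:* Scale to $G=5$ and $R=1$. Then $\alpha(l)\le1$ and $\varepsilon\le1/(16N^2)$.

**Step 1:** Define the network and the costs.

Extend a cycle of $H$ to a connected spanning subgraph with no other cycle. Label three vertices of the cycle $1,2,3$, with $1$ and $2$ adjacent on it. For $s\in\{1,2\}$, obtain the tree $\mathcal T_s$ by deleting the cycle link at $s$ other than $\{1,2\}$. Let $S_s$ be the component of $s$ after $\{1,2\}$ is removed from $\mathcal T_s$. It contains no other vertex of the cycle.

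Put
$$\theta=\frac1{3N+3},\qquad \eta=\frac{4N\varepsilon}\theta\le1 .$$
Let $b_1=b_2=1$, $b_3=-2$, and $b_i=0$ otherwise. For $x=(u,v)$, define
$$f_i(u,v)=b_iv+\mathbf 1_{\{i=3\}}|v|+(|v|-\eta u)_++\frac{\theta\eta}Nu,\qquad x_0=(1,0).$$
These functions are convex and 5-Lipschitz. Their sum is nonnegative and vanishes at the origin. Moreover,
$$f(u,v)\ge\theta\eta u/N.\tag{13}$$
Use the derivative $+1$ for $|v|$ at $v=0$. For $(|v|-\eta u)_+$, use the zero subgradient whenever $|v|\le\eta u$.

Before each step, let $\varphi$ be the $v$-coordinate of $\tilde x_{21}-\tilde x_{12}$. The network offers $\mathcal T_1$ if $\varphi\le0$, and $\mathcal T_2$ otherwise. Unless link $\{1,2\}$ is triggered in that step, it therefore transfers a nonpositive amount of the $v$-coordinate into the current set $S_s$.

**Step 2:** Identify the steps that make progress.

Let $U=\sum_iu_i$ and $V=\sum_iv_i$. The weights are symmetric, so only subgradients change these sums. Call a step *good* if $|v_i|\le\eta u_i$ for every $i$ at its start, and *bad* otherwise. Writing $\Delta$ for the change during a step, we have
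$$\begin{aligned}&\text{good step:}&&\Delta U=-\theta\eta\alpha,&&|\Delta V|=\alpha;\\&\text{bad step:}&&\Delta U\ge(1-\theta)\eta\alpha,&&|\Delta V|\le(N+1)\alpha.\end{aligned}\tag{14}$$

If $U\ge N/2$ throughout the run, (13) gives $\operatorname{Err}\ge\theta\eta/(2N)=2\varepsilon$. Hence there is a first time $l_1$ with $U(l_1)<N/2$. Let $l_0$ be the last earlier time with $U(l_0)\ge N$, and let $I=\{l_0+1,\dots,l_1-1\}$.

Denote the sums of the step-sizes of the good and bad steps in $I$ by $\mathcal G$ and $\mathcal B$. By (14),
$$N/2-\theta\eta<\theta\eta\,\mathcal G-(1-\theta)\eta\,\mathcal B.\tag{15}$$
At the start of every good step in $I$,
$$\sum_i|v_i|\le\eta U\le r:=\eta N.\tag{16}$$
Call a good step *large* if $\alpha>4r$, and *small* otherwise.

**Step 3:** Bound the large steps.

Let $Q=(|V|-r)_+$. By (16), $Q=0$ at the start of each good step in $I$. A large step increases $Q$ by at least $\alpha-2r\ge\alpha/2$. A small step does not decrease it. A bad step decreases it by at most $(N+1)\alpha$.

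The last step of $I$ decreases $U$, so it is good, and $Q(l_1)\le1$. Summing over $I$ gives
$$\mathcal G_{\rm large}\le2+2(N+1)\mathcal B.\tag{17}$$

**Step 4:** Bound the small steps.

Remove from $I$ the steps in which link $\{1,2\}$ is triggered. There are at most $M$ of them, and they contribute at most $4rM$ to $\mathcal G_{\rm small}$. At most $M+1$ intervals remain.

On each remaining interval, $\varphi$ is constant and the network offers a single tree $\mathcal T_s$. Consider $Y=\sum_{i\in S_s}v_i$. Transfers within $S_s$ cancel, and the transfer into $S_s$ is nonpositive. Thus a good step decreases $Y$ by at least $\alpha$, while a bad step increases it by at most $N\alpha$.

By (16), $|Y|\le r$ at the start of the first and of the last good step of the interval. The good steps preceding the last one therefore have total step-size at most $2r+N\mathcal B'$, where $\mathcal B'$ is the total step-size of the bad steps in that interval. The last good step, if small, adds at most $4r$. Consequently,
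$$\mathcal G_{\rm small}\le10r(M+1)+N\mathcal B.\tag{18}$$

**Step 5:** Combine the estimates.

Insert (17) and (18) into (15). The terms in $\mathcal B$ cancel, because $\theta(3N+2)=1-\theta$. Hence
$$N/2-3\theta\eta<10\,\theta\eta^2N(M+1).$$
Since $N\ge3$, we have $3\theta\eta\le N/12$ and $\theta\ge1/(4N)$. It follows that
$$M+1>\frac1{24\theta\eta^2}=\frac\theta{384N^2\varepsilon^2}\ge\frac1{1536N^3\varepsilon^2}.$$
Undoing the scaling gives (12). ■

*Remark 2:* The order in (12) is attained by triggering at every step. For connected graphs with doubly stochastic weights bounded below, the running averages after $l$ steps with constant step-size $\alpha$ have error $O(1/(\alpha l)+\alpha)$ [2, Prop. 3]. One takes $\alpha$ of order $\varepsilon$. The method of [10, Thm. 4] needs only $O(1/\varepsilon)$ rounds on such graphs. Theorem 2 therefore shows that improving the order under arbitrary switching requires a change of the update law.

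*Remark 3:* Suppose that a link has weight zero in every step in which it is not triggered. This describes methods that alternate local subgradient steps with averaging of fresh states. Step 4 then applies on the fixed tree $\mathcal T_1$, so (12) holds without switching. The use of stale values in Theorem 1 is thus essential.

## IV. ILLUSTRATIVE EXAMPLE

*Example 1:* We work through Lemma 2 for two agents joined by a link of weight 1. Take $W=16$, so that $\kappa=2$ and $m_e=15$. In the scalar coordinate of the proof, the lower agent is at $\sigma$ and the upper agent is at $1-\sigma$. Table 1 lists the exact schedule.

**TABLE 1.** Loading one link.

| Time | Triggers | $\sigma$ | $p$ | $q$ | Velocity $p-q$ |
|---|---|---|---|---|---|
| 0 | both ends | 0 | 1 | 0 | 1 |
| 32 | lower end, at $16+\sqrt{223}$ and at 32 | −1 | 1 | −1 | 2 |
| 48 | both ends | 31 | −30 | 31 | −61 |
| 80 | lower end, at $64+\sqrt{225+2/61}$ and at 80 | −32 | −30 | −32 | 2 |
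| 96 | none | 0 | −30 | −32 | 2 |

At time 96 both agents are back at their initial positions. The link now carries the transfer rate $2d_e$, which persists without further messages and can offset a difference between the agents' subgradients.

A lower trigger at this moment changes the rate to $-30d_e$. Holding for time $1/15$ then transfers $-2d_e$, exactly as if the previous hold had run backward for one unit of time. This is the reversal used in Lemma 3.

## V. CONCLUSION

For the unconstrained recursion (2) with Lipschitz convex costs and a fixed number of agents, the worst-case number of messages has order $1/\varepsilon$ on fixed connected undirected graphs. Trigger timing and step-size pauses suffice to attain it. Under adversarial switching between two spanning trees, the order is $1/\varepsilon^2$ for every triggering mechanism with balanced weights, bounded step-sizes and common output coefficients.

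The sharp dependence on $N$ remains open. So does the attainability of the order $1/\varepsilon$ with active projections, with monotone step-sizes, or on fixed balanced digraphs that have no symmetric spanning tree.
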